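\documentclass[preprint,authoryear,11pt,a4paper]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}
\title{The Price of Nonanticipativity in Time-Decoupled Power Flexibility Aggregation Is Bounded Independently of the Horizon and the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution system can offer its flexibility as one interval of aggregate power per period. When it contains energy storage systems (ESSs), the intervals it can honor depend on whether the setpoints are announced together (the two-stage model) or one at a time (the multistage model). This paper asks how large the ratio between the two flexibilities can be. Consider $n$ ESSs with convex constraints, $T$ periods, any convex network model, and a reference schedule that keeps every ESS a fraction $\theta$ away from its energy limits. First, we prove that the ratio is $O(n^5\ln(2n)/\theta)$, whatever the horizon and the network. The main tool is a theorem that follows a moving convex body by ellipsoids, with distortion and movement bounds free of any condition number. Then, we prove a second bound $O(\sqrt{T\ln(2n)}/\theta)$ and show that it has the exact order for $T^2\le n\le 2^T$. Furthermore, DC networks can force a ratio of order $\sqrt{\min\{n,T\}}/\theta$. Examples show that independence of the horizon fails for the existing rectangular and outer approximations, and also fails if one adds energy capacity instead of narrowing the intervals.
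\end{abstract}

\begin{keyword}
OR in energy, multistage robust optimization, energy storage, nonanticipativity, ellipsoidal approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Batteries, small generators, and controllable loads are mostly connected at the distribution level, while much of the demand for their flexibility comes from the transmission level. A simple interface links the two. The distribution system operator (DSO) announces an interval for the substation power in each period, the transmission system operator (TSO) picks a setpoint in each interval, and the DSO dispatches its devices to meet it.

Energy storage systems (ESSs) make the timing of this exchange matter. In the \emph{Two-Stage} model of \citet{chenli}, the DSO sees all setpoints before acting, so it can empty an ESS just before being asked to absorb power. In the \emph{Multistage} model of \citet{xie}, it learns each setpoint only when it is due. Xie and Chen place these models between two inner approximations and one outer approximation, whose optimal values satisfy
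\begin{equation}\label{eq:chain}
\text{Envelope}\le\text{Rectangular}\le\text{Multistage}\le\text{Two-Stage}\le\text{Outer}.
\end{equation}
The ratio of Two-Stage to Multistage is $4/3$ in one of their examples and below $1.06$ in their experiments. They give no upper bound on it. We study its worst case, in the model specified in Section~\ref{sec:model}.

\begin{definition}[Price of nonanticipativity]\label{def:price}
A system has \emph{margin} $\theta\in(0,1/2]$ if some feasible schedule keeps the state of charge (SoC) of every ESS at least a fraction $\theta$ of its usable capacity away from both limits. The price $\Gamma(n,T,\theta)$ is the least number such that
\[
\text{Two-Stage}\le\Gamma(n,T,\theta)\cdot\text{Multistage}
\]
for every system with $n$ ESSs, $T$ periods, and margin $\theta$, when flexibility is any nonnegatively weighted sum of the interval widths.
\end{definition}

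One might expect the price to grow with $T$. The DSO can misplace energy in every period, and network constraints can prevent it from undoing these errors. Indeed, if the intervals are kept fixed, two ESSs may need a capacity of order $T^{1/3}$ to make up for the lack of foresight (Example~\ref{ex:capacity}). We show that the errors stop accumulating once the intervals are narrowed by a factor that depends only on $n$ and $\theta$.

Our contributions are the following.

1) \emph{A bound for all horizons:} We prove $\Gamma=O(n^5\ln(2n)/\theta)$. The bound does not depend on the horizon, the network, the power ratings, the efficiencies, or the self-discharge rates. It holds for each interval separately.

2) \emph{Exact orders:} For fixed $n$, the price is $\Theta(1/\theta)$, uniformly in $T\ge4$. For $T^2\le n\le2^T$ and $T\ge4$, it is $\Theta(\sqrt{T\ln n}/\theta)$. Any bound valid for all horizons must grow at least like $\sqrt n$. We do not determine the best exponent of $n$ between $1/2$ and $5$.

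3) \emph{A geometric tool:} Any sequence of symmetric convex sets ending at $\{0\}$ can be approximated by ellipsoids whose total movement is controlled by the total shrinkage of the sets. Both the distortion and the movement factor are polynomial in the dimension alone.

4) \emph{Comparison of gaps:} The two gaps in \eqref{eq:chain} adjacent to the one we bound can each grow linearly in $T$ with at most two ESSs.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:bounds} develops the bounds and collects them in Theorem~\ref{thm:main}. Section~\ref{sec:cases} gives examples, and Section~\ref{sec:concl} concludes. All proofs are in \ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}

\subsection{Flexibility Aggregation and Causality}

Time-decoupled aggregation was developed by \citet{chen20} and \citet{chenli}, and made sequential by \citet{xie}. It is known that foresight can be indispensable for storage fleets \citep{angeli}. Recent real-time aggregation methods have been compared numerically with a perfect-information benchmark \citep{liu}.

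The closest notion to Definition~\ref{def:price} is the \emph{price of causality} of \citet{li}, the ratio of resource procurement costs under causal and noncausal allocation. They bound it for a given instance by linear programming, determine it in special cases, and show that it can exceed one for a box of signals. Their resources are coupled only through the sum of their outputs, and their remedy is to buy more resources. We allow arbitrary convex coupling, keep the resources fixed, and bound the loss uniformly over instances.

\subsection{Robust Policies and Moving Convex Bodies}

Affine policies \citep{bental} are optimal for a class of problems with a scalar state \citep{bip}, and remain tractable when the uncertainty set is itself a decision \citep{zhang}. Guarantees for piecewise affine multistage policies are given by \citet{thomae}. The benchmark in this literature is the best nonanticipative policy, whereas ours knows the future.

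Our geometric problem is related to two others. In convex body chasing, a single point follows a sequence of convex sets with little movement \citep{bansal,bubeck,sellke}. We borrow from the first two of these papers the idea of treating thin directions recursively. In streaming ellipsoidal approximation, an ellipsoid follows a growing body. The distortion $O(\sqrt{n\ln\kappa})$ of \citet{mmo} depends on the aspect ratio $\kappa$, and a similar dependence appears in \citet{wy}. Those results concern streaming algorithms, whereas we need only existence. However, we must control shape and movement together, allow the body to shrink, and avoid $\kappa$.

To our knowledge, no earlier work bounds the ratio of Two-Stage to Multistage on general networks independently of the horizon.

\section{Time-Decoupled Power Flexibility Aggregation Model}\label{sec:model}

\subsection{Aggregation Model}

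We use the model of \citet{xie} under their convex ESS constraints, which allow losses and are exact for ideal ESSs. Let $x_t$ collect all power variables of period $t$, and let $p_t=\pi(x_t)$ be the coordinate giving the aggregate power. Measure the energy of each ESS in units of its usable capacity. Given $e_0$, a schedule is feasible if, for $t=1,\dots,T$,
\begin{equation}\label{eq:model}
x_t\in C_t,\qquad e_t=Ke_{t-1}+Dx_t,\qquad e_t-\underline e\in[0,1]^n .
\end{equation}
The closed convex set $C_t$ contains the device and network constraints. The diagonal matrix $K$, with entries in $(0,1]$, models self-discharge, and $D$ contains the efficiencies. Margin $\theta$ means that some feasible schedule $(x^\circ,e^\circ)$ has $e_t^\circ-\underline e\in[\theta,1-\theta]^n$ for all $t\ge1$.

A region $\prod_t[p_t^\vee,p_t^\wedge]$ has widths $\Delta_t=p_t^\wedge-p_t^\vee$. It is \emph{two-stage feasible} if each trajectory in it is realized by a feasible schedule. It is \emph{multistage feasible} if, in addition, $x_t$ can be chosen as a function of $p_1,\dots,p_t$. The two models maximize $\sum_t\omega_t\Delta_t$, with $\omega_t\ge0$, over the respective regions.

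\subsection{Reduction to a Balancing Problem}

\begin{definition}\label{def:bal}
A \emph{balancing problem} consists of vectors $\alpha_t\in\R^n$, finite-dimensional compact convex sets $L_t\ni0$, and a linear map $J$ into $\R^n$. A signal $\xi\in[-1,1]^T$ and controls $g_t$ produce the imbalances
\[
b_0=0,\qquad b_t=b_{t-1}+\xi_t\alpha_t+Jg_t .
\]
We require that for every $\xi$ some controls $g_t\in L_t$, chosen with knowledge of all of $\xi$, keep $\|b_t\|_\infty\le1$ for all $t$. For $\rho\ge1$, a \emph{$\rho$-policy} chooses $g_t\in\rho L_t$ as a function of $\xi_1,\dots,\xi_t$ and keeps $\|b_t\|_\infty\le\rho$ for all $t$ and $\xi$.
\end{definition}

The next lemma removes the network and the self-discharge from the analysis.

\begin{lemma}\label{lem:reduce}
Suppose a system has margin $\theta$ and a two-stage feasible region with widths $\Delta_t$. There is a balancing problem, with the same $n$ and $T$, for which any $\rho$-policy yields a multistage feasible region with widths at least $\theta\Delta_t/(5\rho)$. If the policy is affine, so is the resulting disaggregation.
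\end{lemma}

\section{Bounds on the Price of Nonanticipativity}\label{sec:bounds}

We derive two upper bounds and a lower bound, and then combine them. Throughout, $|\cdot|$ is the Euclidean norm, $B$ is the Euclidean unit ball of the appropriate dimension, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\subsection{Upper Bound Based on Greedy Balancing}

The first policy minimizes a smoothed maximum of the current imbalances. This is the exponential potential method of online learning and approachability \citep[see][]{cbl}.

\begin{proposition}\label{prop:greedy}
Every balancing problem has a $\rho$-policy with $\rho=1+\sqrt{2T\ln(2n)}$.
\end{proposition}

This policy only uses controls in $L_t$. To remove the dependence on $T$, we must exploit the larger sets $\rho L_t$.

\subsection{Upper Bound Based on Moving Ellipsoids}

If no affine $\rho$-policy exists, duality provides multipliers that generate a symmetric convex set $Z_t$ in each period. Infeasibility with foresight, in contrast, is certified by a single path of multipliers of small total variation. We pass from the first kind of certificate to the second by replacing $Z_t$ with a slowly moving ellipsoid $M_tB$ and following one random point of it.

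\subsubsection{Approximation of Moving Convex Sets}

All convex sets in this part are compact subsets of $\R^n$, symmetric about the origin. A \emph{body} is such a set with nonempty interior. Define
\[
\cS(Z)=\conv\{zz^\top:z\in Z\},\qquad
\cM(Z)=\{M: MM^\top\preceq\Sigma\text{ for some }\Sigma\in\cS(Z)\},
\]
where $M$ has $n$ rows and any number of columns. Write $\|y\|_M=\min\{|a|:Ma=y\}$.

\begin{lemma}\label{lem:basic}
Let $M\in\cM(Z)$.
\begin{enumerate}[(i)]
\item $MB\subseteq Z$, and $\|AM\|_F\le\max_{z\in Z}|Az|$ for every matrix $A$.
\item If $Z\subseteq Z'+\varepsilon B$, then some $M'\in\cM(Z')$ has $\|M-M'\|_F\le\varepsilon$.
\item If $PZ\subseteq PZ'$ for a matrix $P$, then some $M'\in\cM(Z')$ has $PM'=PM$.
\end{enumerate}
\end{lemma}

To detect when a body has changed at a given scale, we integrate a regularized version of the $D$-optimal design criterion of \citet{kw} over all scales:
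\[
F(Z,r)=\max_{\Sigma\in\cS(Z)}\ln\det(I+\Sigma/r^2),\qquad \Psi(Z)=\int_0^\infty F(Z,r)\,dr .
\]
The integral is finite, since $0\le F(Z,r)\le n\ln(1+R^2/r^2)$ when $Z\subseteq RB$. It is monotone under inclusion. Put
\[
\Lambda=n(6+\ln n),\qquad c=6\sqrt n .
\]

\begin{lemma}\label{lem:potential}
Let $Z$ be a body.
\begin{enumerate}[(i)]
\item $\Psi(Z+\varepsilon B)\le\Psi(Z)+\Lambda\varepsilon$ for all $\varepsilon\ge0$.
\item For every $r>0$ there are an invertible $n\times n$ matrix $G\in\cM(Z)$ and an orthogonal projection $P$ with $rPB\subseteq GB$, such that every body $Z'\supseteq Z$ with $\Psi(Z')\le\Psi(Z)+r/2$ satisfies
\[
|G^{-1}Py|\le c\quad\text{and}\quad|y-Py|\le cr\qquad\text{for all }y\in Z' .
\]
\end{enumerate}
\end{lemma}

The thin directions of a body may change very often, so we must refit them without moving the long directions. Losing a constant factor at each of $n$ scales would give an exponential bound. The following refit has only an additive loss.

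\begin{lemma}\label{lem:refit}
Let $M\in u\cM(Z)$ with $u\ge0$, let $G\in\cM(Z)$ be invertible, and let $P$ be an orthogonal projection such that $PM$ and $P$ have the same range. Then there is $M'\in\sqrt{u^2+1}\,\cM(Z)$, with $n$ more columns than $M$, such that
\[
PM'=[PM,\ 0]\quad\text{and}\quad\|y\|_{M'}^2\le\|Py\|_{PM}^2+|G^{-1}y|^2\quad\text{for all }y\in\R^n .
\]
\end{lemma}

Applying these lemmas along a tree of time intervals gives the geometric result.

\begin{proposition}\label{prop:ellipsoids}
There is an absolute constant $C_0$ with the following property. Let $Z_1,\dots,Z_{T+1}$ be symmetric compact convex sets in $\R^n$ with $Z_{T+1}=\{0\}$ and $Z_t\subseteq Z_{t+1}+\varepsilon_tB$, where $\varepsilon_t\ge0$. Then there are $n\times n^2$ matrices $M_1,\dots,M_{T+1}$ such that
\[
M_tB\subseteq Z_t\subseteq14n^{3/2}M_tB,\qquad
\sum_{t=1}^T\|M_t-M_{t+1}\|_F\le C_0\,n^3\ln(2n)\sum_{t=1}^T\varepsilon_t .
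\]
\end{proposition}

\subsubsection{Disaggregation}

The duality argument outlined above now gives a policy.

\begin{proposition}\label{prop:affine}
There is an absolute constant $C_1$ such that every balancing problem has an affine $\rho$-policy with $\rho=C_1n^5\ln(2n)$.
\end{proposition}

The ellipsoids need not be computed. When the sets $C_t$ are given by linear inequalities, optimizing jointly over the intervals and the policies that are affine in the normalized setpoints is a linear program of polynomial size \citep{bental,zhang}. Lemma~\ref{lem:reduce} and Proposition~\ref{prop:affine} compare its value with the Two-Stage value.

\subsection{Lower Bound on DC Networks}

An \emph{elementary system} has $n$ ideal ESSs with $e_t\in[0,1]^n$ and $e_0=\frac12\mathbf1$. Its possible operations in period $t$ are
\begin{equation}\label{eq:elem}
e_t=e_{t-1}+p_t\mathbf a_t+g_t\mathbf b_t+\mathbf c_t,\qquad|p_t|\le\bar p_t,\qquad|g_t|\le1 .
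\end{equation}
Here $\mathbf a_t,\mathbf b_t,\mathbf c_t\in\R^n$ and $\bar p_t$ are data, and the scalar $g_t$ is chosen by the DSO. For these systems we take $\omega_t=1$, and any data not specified are zero.

\begin{lemma}\label{lem:dc}
Every elementary system is realized by loads, generators, and $n$ ideal ESSs on a time-invariant network with DC power flow and line limits.
\end{lemma}

In the following construction, the DSO can offset each setpoint one period before it is revealed, but never afterwards.

\begin{proposition}\label{prop:lower}
For $T\ge4$, $\Gamma(n,T,\theta)\ge1/(2\theta)$. If $k$ and $l$ are positive integers with $n\ge100\,l\,2^k$ and $T\ge kl+3$, then $\Gamma(n,T,\theta)\ge k\sqrt l/(4\theta)$. Both bounds hold already for elementary systems.
\end{proposition}

\subsection{Comparison of Bounds}

The following theorem combines the preceding results. All implied constants are absolute unless stated otherwise.

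\begin{theorem}\label{thm:main}
Let $\rho=\min\{C_1n^5\ln(2n),\ 1+\sqrt{2T\ln(2n)}\}$.
\begin{enumerate}[(i)]
\item If a system with margin $\theta$ has a two-stage feasible region with widths $\Delta_t$, then it has a multistage feasible region with widths at least $\theta\Delta_t/(5\rho)$. Hence $\Gamma(n,T,\theta)\le5\rho/\theta$.
\item For $T\ge4$, $\Gamma(n,T,\theta)=\Omega(\sqrt{\min\{n,T\}}/\theta)$.
\item For $T\ge4$, $\Gamma(n,T,\theta)=\Theta(1/\theta)$, with constants depending only on $n$.
\item For $T\ge4$ and $T^2\le n\le2^T$, $\Gamma(n,T,\theta)=\Theta(\sqrt{T\ln n}/\theta)$.
\end{enumerate}
\end{theorem}

\section{Case Studies}\label{sec:cases}

The three examples below are elementary systems with margin $1/2$. The first two show that the neighboring gaps in \eqref{eq:chain} admit no bound like Theorem~\ref{thm:main}(i).

\begin{example}[Rectangular versus Multistage]
The Rectangular model of \citet{xie} requires a sequence of boxes of SoC values such that, from every point of one box and for every setpoint, the DSO can reach the next box. Take $n=2$ and $T$ even. In odd periods let $\mathbf a_t=(1,1)$ and $\bar p_t=1/2$, and in even periods let $\mathbf b_t=(1,1)$. Resetting both ESSs in even periods gives $\text{Multistage}=T/2$.

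The difference of the two SoC values is conserved, and the length of its range over a box is the sum of the side lengths. This sum therefore never decreases. It increases by at least $2\Delta_t$ in an odd period and cannot exceed $2$. Thus $\text{Envelope}\le\text{Rectangular}\le1$.
\end{example}

\begin{example}[Two-Stage versus Outer]
The Outer model tests only the trajectories $p^\vee$ and $p^\wedge$. Take $n=1$, $\mathbf a_t=(-1)^t$, and $\bar p_t=1/2$. Both constant trajectories $\pm1/2$ are feasible, so $\text{Outer}=T$. Over a whole region, $e_T$ sweeps an interval of length $\sum_t\Delta_t$, so $\text{Two-Stage}\le1$.
\end{example}

The last example adapts the perpendicular-vector strategy of balancing games \citep{spencer}. It shows that extra energy capacity does not have the same effect as narrower intervals.

\begin{example}[Adding capacity]\label{ex:capacity}
Take $n=2$, a positive integer $R$, and the unit vectors $v_j$ at angles $j\pi/(9R)$, $j=1,\dots,9R$. A \emph{sweep} has two periods for each $j$. The first has $\mathbf b_t=v_j/2$, and the second has $\mathbf a_{t+1}=v_j$ and $\bar p_{t+1}=1/2$. Use $11R^2$ sweeps, so that $T=198R^3$. The full intervals are two-stage feasible, by choosing $g_t=-2p_{t+1}$.

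Now multiply both capacities by $2R$, so that $d=e-\frac12\mathbf1$ may range over $[-R,R]^2$. Let $d$ be the state before the two periods of $v_j$. If $|\ip d{v_j}|>1/4$, the TSO undoes the DSO's move with $p_{t+1}=-g_t/2$. Otherwise it picks an endpoint that makes the new component along $v_j$ at least $1/2$ in absolute value, which raises $|d|^2$ by at least $3/16$.

While $|d|\le\sqrt2R$, some $j$ has $|\ip d{v_j}|\le\sqrt2\pi/18<1/4$, so every sweep contains such an increase. After all sweeps, $|d|^2\ge33R^2/16>2R^2$, which is infeasible. Keeping the intervals therefore requires a capacity factor $\Omega(T^{1/3})$.
\end{example}

\section{Conclusion}\label{sec:concl}

We have bounded the flexibility that a DSO loses when setpoints arrive sequentially. There are three findings. 1) For a given number of ESSs and a given margin, the loss is bounded over all horizons and all convex networks. 2) For large fleets, with $T^2\le n\le2^T$, its worst case has exact order $\sqrt{T\ln n}/\theta$. 3) The Rectangular and Outer models have no guarantee independent of the horizon on general networks, whereas the linear program over affine policies has one on polyhedral networks, even against perfect foresight.

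Several questions remain. The exponent $5$ and the constant $C_1$ are large, so our first bound improves on the second only for very long horizons, and the best exponent is open. Our lower bounds use meshed networks, so smaller bounds may hold for radial feeders with voltage limits. Finally, the proofs rely on convexity and do not cover lossy ESSs with an exact complementarity constraint.

\appendix
\section{Proofs}\label{sec:proofs}

We use Khintchine's inequality in the form $\E|\ip a\epsilon|\ge|a|/\sqrt2$, where $\epsilon$ is a uniformly random sign vector \citep{szarek}.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $\xi\in\{\pm1\}^T$, let $(x(\xi),e(\xi))$ be a feasible schedule for the vertex of the region with upper endpoints where $\xi_t=1$. With $\xi$ uniformly distributed, put
\[
\bar x_t=\E x_t(\xi),\quad\bar e_t=\E e_t(\xi),\quad x_t'=\E[\xi_tx_t(\xi)],\quad y_t(\xi)=x_t(\xi)-\bar x_t-\xi_tx_t' .
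\]
Let $Y_t$ be the convex hull of the $y_t(\xi)$. Then $\pi(x_t')=\Delta_t/2$, $\pi$ vanishes on $Y_t$, and $0=\E y_t(\xi)\in Y_t$.

The points $\bar x_t\pm x_t'$ are the conditional means of $x_t(\xi)$ given $\xi_t=\pm1$, so they lie in $C_t$. Averaging $x_t(\xi)$ with $\bar x_t-\xi_tx_t'$ shows that $\bar x_t+\frac12Y_t\subseteq C_t$. Combining these two facts with weights $1/3$ and $2/3$ gives
\begin{equation}\label{eq:room}
\bar x_t+\tfrac13(ax_t'+y)\in C_t\qquad\text{for }|a|\le1,\ y\in Y_t .
\end{equation}

Define $\alpha_t=Dx_t'$, $L_t=Y_t\times(I-K)[-1,1]^n$, and $J(y,\ell)=Dy+\ell$. For a sign vector $\xi$, the controls $\big(y_t(\xi),-(I-K)(e_{t-1}(\xi)-\bar e_{t-1})\big)\in L_t$ produce $b_t=e_t(\xi)-\bar e_t\in[-1,1]^n$. Convex combinations handle all other signals. So this is a balancing problem.

Take a $\rho$-policy $(y_t,\ell_t)$ with imbalances $b_t$. Let $d_0=0$ and $d_t=Kd_{t-1}+\xi_t\alpha_t+Dy_t$. Then
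\[
d_t-b_t=K(d_{t-1}-b_{t-1})-(I-K)b_{t-1}-\ell_t .
\]
By induction in each coordinate, $\|d_t-b_t\|_\infty\le2\rho$, and hence $\|d_t\|_\infty\le3\rho$. With $\beta=\theta/(1+\theta)$, operate the system at
\[
x_t=(1-\beta)x_t^\circ+\beta\Big(\bar x_t+\frac{\xi_tx_t'+y_t}{3\rho}\Big).
\]
This point lies in $C_t$ by \eqref{eq:room}. Its SoC is $e_t=(1-\beta)e_t^\circ+\beta(\bar e_t+d_t/(3\rho))$. Each coordinate of $e_t-\underline e$ is therefore between $(1-\beta)\theta-\beta=0$ and $(1-\beta)(1-\theta)+2\beta=1$.

The power $\pi(x_t)$ is an affine function of $\xi_t$ alone. It sweeps an interval of width $\beta\Delta_t/(3\rho)\ge\theta\Delta_t/(5\rho)$. The DSO offers these intervals and reads $\xi_t$ from the setpoint $p_t$, taking $\xi_t=0$ if $\Delta_t=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let $\Phi(b)=\gamma^{-1}\ln\sum_i(e^{\gamma b_i}+e^{-\gamma b_i})$ with $\gamma>0$. This function is convex, satisfies $\Phi(b)\ge\|b\|_\infty$, and has $y^\top\nabla^2\Phi\,y\le\gamma\|y\|_\infty^2$. The policy chooses $g_t\in L_t$ to minimize $\Phi(b_t)$.

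Fix $\xi$. Let $b_t^*\in[-1,1]^n$ be imbalances attainable with foresight, and put $d_t=b_t-b_t^*$. The Hessian bound and convexity give
\[
\Phi(d_t)\le\Phi(b_t)-\ip{\nabla\Phi(b_t)}{b_t^*}+\gamma/2,\qquad
\Phi(d_{t-1})\ge\Phi(b_t)+\ip{\nabla\Phi(b_t)}{d_{t-1}-b_t}.
\]
The point $b'=b_{t-1}+b_t^*-b_{t-1}^*$ was available to the policy in period $t$. By optimality of $b_t$,
\[
\Phi(d_t)-\Phi(d_{t-1})\le\ip{\nabla\Phi(b_t)}{b_t-b'}+\gamma/2\le\gamma/2 .
\]
Thus $\|b_t\|_\infty\le1+\gamma^{-1}\ln(2n)+\gamma T/2$. Take $\gamma=\sqrt{2\ln(2n)/T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $MM^\top\preceq XX^\top$, where $X$ has columns $\sqrt{q_i}\,z_i$ with $z_i\in Z$ and $\sum_iq_i=1$. Hence $|M^\top a|\le\max_{z\in Z}|\ip az|$ for all $a$, and $\|AM\|_F^2\le\sum_iq_i|Az_i|^2$. This proves (i). The same matrix inequality gives $M=XQ$ with $\|Q\|\le1$. For (ii) and (iii), replace each $z_i$ by a point $z_i'\in Z'$ with $|z_i-z_i'|\le\varepsilon$ or $Pz_i'=Pz_i$, respectively. Call the resulting matrix $X'$ and set $M'=X'Q$.
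\end{proof}

For the next proofs, let $\sigma_j(Z)$ be the $j$th Kolmogorov width of $Z$, that is, the least $\sigma$ such that $Z\subseteq H+\sigma B$ for some subspace $H$ of dimension $j-1$. For an ellipsoid it is the $j$th largest semi-axis.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\Sigma(Z,r)$ be the maximizer in $F(Z,r)$. It is unique by strict concavity, and hence continuous in $r$. We first show that if $Z\subseteq Z'$ and $F(Z',r)\le F(Z,r)+1$, then
\begin{equation}\label{eq:exchange}
zz^\top\preceq9n\big(r^2I+\Sigma(Z,r)\big)\qquad\text{for all }z\in Z' .
\end{equation}
Write $\Sigma=\Sigma(Z,r)$, and suppose $z^\top(r^2I+\Sigma)^{-1}z>9n$. The matrix $\Sigma'=(n\Sigma+zz^\top)/(n+1)$ lies in $\cS(Z')$, and
\[
r^2I+\Sigma'\succeq\frac n{n+1}\Big(r^2I+\Sigma+\frac{zz^\top}n\Big).
\]
Taking determinants gives $F(Z',r)\ge F(Z,r)-1+\ln10>F(Z,r)+1$, a contradiction.

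(i) By subdividing $\varepsilon$, we may assume $\varepsilon\le\sigma_n(Z)/(12\sqrt n)$. Let $Z'=Z+\varepsilon B$ and $\sigma_j=\sigma_j(Z')$. Fix $r$, and let $a_1\ge\dots\ge a_n$ be the eigenvalues of $\Sigma(Z',r)^{1/2}$. Lemma~\ref{lem:basic}(i), and \eqref{eq:exchange} with both sets equal to $Z'$, give
\[
a_j\le\sigma_j\le3\sqrt n\,(a_j+r).
\]
By Lemma~\ref{lem:basic}(ii), some matrix in $\cM(Z)$ has $j$th singular value at least $\max\{a_j-\varepsilon,0\}$ for every $j$. By the mean value theorem,
\[
F(Z',r)-F(Z,r)\le\varepsilon\sum_j\frac{2\hat a_j}{r^2+\hat a_j^2}\qquad\text{for some }\hat a_j\in[\max\{a_j-\varepsilon,0\},a_j].
\]
If $r\le\sigma_j/(12\sqrt n)$, then $\hat a_j\ge\sigma_j/(6\sqrt n)$, so the $j$th term is at most $12\sqrt n/\sigma_j$. For larger $r$ it is at most $\min\{1/r,\,2\sigma_j/r^2\}$. These bounds integrate to at most $1+\ln(12\sqrt n)+2\le6+\ln n$.

(ii) Let $\bar\Sigma=r^{-1}\int_0^r\Sigma(Z,s)\,ds\in\cS(Z)$ and $G=\bar\Sigma^{1/2}$. Since $Z$ is a body, \eqref{eq:exchange} with $Z'=Z$ shows that $\Sigma(Z,s)$ is positive definite for small $s$, so $G$ is invertible. Let $P$ project onto the eigenvectors of $G$ with eigenvalue at least $r$. Then $rPB\subseteq GB$.

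If $\Psi(Z')\le\Psi(Z)+r/2$, then $F(Z',s)\le F(Z,s)+1$ on a subset of $(0,r)$ of measure at least $r/2$. Integrating \eqref{eq:exchange} over that subset gives $yy^\top\preceq18n(r^2I+G^2)$ for $y\in Z'$. Now $r^2I+G^2$ is at most $2G^2$ on the range of $P$ and at most $2r^2I$ on its kernel. Both claims follow, because $c^2=36n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refit}]
Let $^+$ denote the pseudoinverse, and define
\[
S=\begin{bmatrix}(PM)^+\\G^{-1}\end{bmatrix},\qquad M'=[M,\ 0]\,(I-SS^+)+S^+ .
\]
The matrix $S$ is injective, so $M'S=I$. Therefore
\[
\|y\|_{M'}^2\le|Sy|^2=\|Py\|_{PM}^2+|G^{-1}y|^2 .
\]
Since $[PM,\ 0]\,S=P$, we get $PM'=[PM,\ 0]-PS^++PS^+=[PM,\ 0]$. Finally, $I-SS^+$ is an orthogonal projection that annihilates $(S^+)^\top$, so
\[
M'M'^\top=[M,\ 0](I-SS^+)[M,\ 0]^\top+(S^\top S)^{-1}\preceq MM^\top+GG^\top .
\]
By convexity of $\cS(Z)$, the right side is dominated by an element of $(u^2+1)\cS(Z)$.
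\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ellipsoids}]
Let $E=\sum_t\varepsilon_t$. Replace every $Z_t$ by $Z_t+\delta B$ with $\delta>0$. All sets are then bodies, and $Z_{T+1}=\delta B\subseteq Z_t\subseteq(E+\delta)B$. We let $\delta\to0$ at the end.

\emph{Step 1: a clock.} For $s\le t$, put
\[
\varepsilon(s,t)=\sum_{s\le j<t}\varepsilon_j,\qquad\psi(s,t)=\Psi(Z_t)-\Psi(Z_s)+2\Lambda\varepsilon(s,t).
\]
Both are additive over consecutive intervals, and $\psi(1,T+1)\le2\Lambda E$. The body $Z'=Z_t+\varepsilon(s,t)B$ contains $Z_s$ and $Z_t$. Lemma~\ref{lem:potential}(i) gives $\Psi(Z_s)\le\Psi(Z')\le\Psi(Z_t)+\Lambda\varepsilon(s,t)$. Hence
\begin{equation}\label{eq:clock}
\psi(s,t)\ge\Lambda\varepsilon(s,t)\ge0,\qquad\Psi(Z')\le\Psi(Z_s)+\psi(s,t).
\end{equation}

\emph{Step 2: a tree of intervals.} Each node $v$ has an interval of times $I_v$ with first element $s_v$, a radius $r_v$, and an orthogonal projection $P_v$. The root has the interval $\{1,\dots,T+1\}$, radius $\infty$, and projection $0$. A node whose projection is the identity is a leaf.

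Let $v$ be a node whose projection has rank $d<n$. We partition $I_v$ into children from left to right. A child $w$ starting at $s_w$ has
\[
r_w=\frac{\min\{r_v/4,\ \sigma_{d+1}(Z_{s_w})\}}{2c},\qquad
I_w=\{t\in I_v:\ t\ge s_w,\ \psi(s_w,t)\le r_w/2\}.
\]
It receives $G_w$ and $P_w$ from Lemma~\ref{lem:potential}(ii), applied to $Z_{s_w}$ and $r_w$. By \eqref{eq:clock}, for $t\in I_w$ and $y\in Z_t$,
\begin{equation}\label{eq:valid}
|G_w^{-1}P_wy|\le c,\qquad|y-P_wy|\le cr_w,\qquad\varepsilon(s_w,t)\le r_w/(12n).
\end{equation}
Since $cr_w<\sigma_{d+1}(Z_{s_w})$, the second inequality forces $P_w$ to have rank at least $d+1$. So the tree has depth at most $n$.

We also have $r_wP_wB\subseteq G_wB\subseteq Z_{s_w}$. With the third inequality, this gives $P_wZ_{s_w}\subseteq P_wZ_t+\frac1{12n}P_wZ_{s_w}$. Comparing support functions,
\begin{equation}\label{eq:inner}
P_wZ_{s_w}\subseteq\chi P_wZ_t\quad\text{for }t\in I_w,\qquad\text{where }\chi=\Big(1-\frac1{12n}\Big)^{-1}.
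\end{equation}
Note that $\chi^{n+1}\le(12/11)^2<2$.

\emph{Step 3: the matrices.} We give each node $v$ of depth $k$ a matrix $M_v\in\chi^k\sqrt k\,\cM(Z_{s_v})$ with $kn$ columns. The root has the empty matrix.

Let $w$ be a child of $v$. By \eqref{eq:inner} for $v$ and Lemma~\ref{lem:basic}(iii), some $\tilde M\in\chi^{k+1}\sqrt k\,\cM(Z_{s_w})$ has $P_v\tilde M=P_vM_v$. At the root, $\tilde M$ is empty. Let $M_w$ be the result of Lemma~\ref{lem:refit} applied to $\tilde M$, $G_w$, and $P_v$. The range condition holds because $P_v=0$ at the root and every matrix produced by that lemma is surjective. Then $M_w\in\chi^{k+1}\sqrt{k+1}\,\cM(Z_{s_w})$, as required. Pad all matrices with zeros to $n^2$ columns and put $U=2\sqrt n$. We obtain
\begin{equation}\label{eq:agree}
P_vM_w=P_vM_v,\qquad M_w\in U\cM(Z_{s_w}).
\end{equation}

\emph{Step 4: distortion.} Define the seminorm $q_v(y)=\|P_vy\|_{P_vM_v}$, which is zero at the root. For a child $w$ of $v$, Lemma~\ref{lem:refit} gives
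\[
q_w(y)^2\le\|P_wy\|_{M_w}^2\le q_v(P_wy)^2+|G_w^{-1}P_wy|^2 .
\]
We have $|G_w^{-1}P_wy|\le|y|/r_w$ and $r_w\le r_v/(8c)$. By induction, $q_w(y)\le2|y|/r_w$ for all $y$ and all nodes.

Now let $t\in I_w$ and $y\in Z_t$. By \eqref{eq:valid},
\[
q_v(P_wy)\le q_v(y)+2cr_w/r_v\le q_v(y)+\tfrac14,\qquad\text{so}\qquad q_w(y)\le\sqrt{q_v(y)^2+c^2}+\tfrac14 .
\]
By induction, $q_w(y)\le c\sqrt k+k/4\le7n$ when $w$ has depth $k$.

Let $w$ be the leaf whose interval contains $t$. The last bound says that $Z_t\subseteq7nM_wB$. By \eqref{eq:inner} and Lemma~\ref{lem:basic}(i), $M_wB\subseteq\chi^{n+1}\sqrt n\,Z_t\subseteq UZ_t$. So $M_t=M_w/U$ satisfies both required inclusions.

\emph{Step 5: distances in the tree.} Let $w$ be a child of a non-root node $v$. By \eqref{eq:agree}, $M_v-M_w=(I-P_v)(M_v-M_w)$. Both $s_v$ and $s_w$ lie in $I_v$, so Lemma~\ref{lem:basic}(i) and \eqref{eq:valid} for $v$ give
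\begin{equation}\label{eq:parent}
\|M_v-M_w\|_F\le2Ucr_v .
\end{equation}
Next, let $w$ and $w'$ be consecutive children of any node $v$, whose projection has rank $d$. We claim that
\begin{equation}\label{eq:sibling}
\|M_w-M_{w'}\|_F\le16Uc^2r_{w'}+2U\varepsilon(s_w,s_{w'}).
\end{equation}
Put $\sigma=\sigma_{d+1}(Z_{s_{w'}})$. If $\sigma\ge r_v/4$, then $v$ is not the root and $r_v=8cr_{w'}$. The argument for \eqref{eq:parent} applies to $M_w-M_{w'}$ and proves the claim.

Otherwise $\sigma=2cr_{w'}<r_v/4$. Let $Q$ be the orthogonal projection onto a $d$-dimensional subspace attaining $\sigma$. Then
\begin{equation}\label{eq:thin}
|(I-Q)z|\le\sigma+\varepsilon(s,s_{w'})\qquad\text{for }z\in Z_s,\ s\le s_{w'} .
\end{equation}
If $v$ is not the root, apply this to $r_vP_vB\subseteq Z_{s_v}$. With \eqref{eq:valid}, it gives $\|(I-Q)P_v\|\le\frac14+\frac1{12}\le\frac12$. The projections have equal rank, so $\|Q(I-P_v)\|=\|(I-Q)P_v\|$, both being the sine of the largest principal angle. Hence $|x|\le2|(I-Q)x|$ for $x\in\ker P_v$. This also holds at the root, where $Q=0$.

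The columns of $M_w-M_{w'}$ lie in $\ker P_v$. By \eqref{eq:thin} and Lemma~\ref{lem:basic}(i),
\[
\|M_w-M_{w'}\|_F\le2\|(I-Q)(M_w-M_{w'})\|_F\le2U\big(2\sigma+\varepsilon(s_w,s_{w'})\big),
\]
which proves \eqref{eq:sibling}.

\emph{Step 6: total movement.} To go from one leaf to the next, climb through last children, cross to the next sibling, and descend through first children. Over all leaves, each pair of consecutive siblings is crossed once. Each non-root node is used as a parent at most twice, and the root is never used. At any one depth, the intervals $[s_w,s_{w'})$ between consecutive siblings are disjoint. Let $R=\sum_vr_v$, summed over the non-root nodes. Then \eqref{eq:parent} and \eqref{eq:sibling} give
\[
\sum_t\|M_t-M_{t+1}\|_F\le(16c^2+4c)R+2nE .
\]

It remains to bound $R$. A child $w$ with a next sibling $w'$ has $r_w<2\psi(s_w,s_{w'})$. Such nodes contribute at most $4\Lambda E$ at each depth. The last child of a non-root node $v$ has radius at most $r_v/48$, and the last child of the root has radius at most $E+\delta$. Therefore
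\[
R\le4n\Lambda E+R/48+E+\delta .
\]
The total movement is thus $O(c^2n\Lambda(E+\delta))=O(n^3\ln(2n)(E+\delta))$. The matrices have a fixed size and are bounded, so they converge along some sequence $\delta\to0$. The inclusions and the movement bound pass to the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Define the convex function $N_t(\nu)=\max_{g\in L_t}\ip{-\nu}{Jg}$. Take any $\nu_1,\dots,\nu_T\in\R^n$ and put $\nu_{T+1}=0$. Let $\xi_t$ be the sign of $\ip{\nu_t}{\alpha_t}$, and use the controls with foresight from Definition~\ref{def:bal}. Summation by parts gives
\begin{equation}\label{eq:path}
\sum_t|\ip{\nu_t}{\alpha_t}|=\sum_t\ip{\nu_t}{b_t-b_{t-1}-Jg_t}\le\sum_t\|\nu_t-\nu_{t+1}\|_1+\sum_tN_t(\nu_t).
\end{equation}

For a compact convex set $L$, let $\mathcal A_t(L)$ be the set of tuples $(g_0,\dots,g_t)$ with $g_0+\sum_{s=1}^t\xi_sg_s\in L$ for all $\xi\in[-1,1]^t$. It is compact and convex. An affine $\rho$-policy is given by any tuples $(g_{ts})_s\in\rho\mathcal A_t(L_t)$ and $(b_{ts})_s\in\rho\mathcal A_t([-1,1]^n)$ that solve
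\[
b_{ts}-b_{t-1,s}-Jg_{ts}=\begin{cases}\alpha_t,&s=t,\\0,&0\le s<t,\end{cases}\qquad t=1,\dots,T,
\]
where $b_{00}=b_{t-1,t}=0$. Suppose there is no solution. Strict separation gives multipliers $\lambda_{ts}\in\R^n$, with $\lambda_{T+1,s}=0$, such that
\begin{equation}\label{eq:sep}
\sum_t\ip{\lambda_{tt}}{\alpha_t}>\rho\sum_t(\varepsilon_t+\mu_t),
\end{equation}
where
\[
\varepsilon_t=\max_{b\in\mathcal A_t([-1,1]^n)}\sum_{s=0}^t\ip{\lambda_{ts}-\lambda_{t+1,s}}{b_s},\qquad
\mu_t=\max_{g\in\mathcal A_t(L_t)}\sum_{s=0}^t\ip{-\lambda_{ts}}{Jg_s}\ge0 .
\]

Tuples with a single nonzero entry show that $\|\lambda_{ts}-\lambda_{t+1,s}\|_1\le\varepsilon_t$ for $0\le s\le t$. So the sets $Z_t=\conv\{\pm\lambda_{ts}:1\le s\le t\}$ satisfy the hypotheses of Proposition~\ref{prop:ellipsoids}. Let $M_t$ be the matrices it provides.

For $g^\pm\in L_t$ and $1\le s\le t$, the tuple with $g_0=(g^++g^-)/2$, $g_s=(g^+-g^-)/2$, and all other entries zero lies in $\mathcal A_t(L_t)$. Maximizing over $g^\pm$ gives
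\begin{equation}\label{eq:even}
\tfrac12N_t(\lambda_{t0}+z)+\tfrac12N_t(\lambda_{t0}-z)\le\mu_t
\end{equation}
for $z=\pm\lambda_{ts}$. By convexity, \eqref{eq:even} holds for every $z\in Z_t$.

Let $\zeta$ be uniform on $\{\pm1/n\}^{n^2}$, and set $\nu_t=\lambda_{t0}+M_t\zeta$. Since $|\zeta|=1$, we have $M_t\zeta\in Z_t$. The symmetry of $\zeta$ and \eqref{eq:even} give $\E N_t(\nu_t)\le\mu_t$. The Cauchy--Schwarz inequality gives
\[
\E\|\nu_t-\nu_{t+1}\|_1\le\varepsilon_t+n^{-1/2}\|M_t-M_{t+1}\|_F .
\]
Symmetry, Khintchine's inequality, and $\lambda_{tt}\in14n^{3/2}M_tB$ give
\[
\E|\ip{\nu_t}{\alpha_t}|\ge\E|\ip{M_t\zeta}{\alpha_t}|\ge\frac{|M_t^\top\alpha_t|}{\sqrt2\,n}\ge\frac{|\ip{\lambda_{tt}}{\alpha_t}|}{20n^{5/2}} .
\]
Taking expectations in \eqref{eq:path}, we obtain
\[
\sum_t\ip{\lambda_{tt}}{\alpha_t}\le20n^{5/2}\big(1+C_0n^{5/2}\ln(2n)\big)\sum_t(\varepsilon_t+\mu_t).
\]
This contradicts \eqref{eq:sep} for $\rho=C_1n^5\ln(2n)$ with $C_1=20(2+C_0)$.
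\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dc}]
Create the following terminal nodes: the substation, one node per ESS, one balancing node, and three auxiliary nodes per period. Give the ESSs and the balancing node power ranges too large to bind. Choose load and generator bounds so that the three injections belonging to period $t$ range over $[-\bar p_t,\bar p_t]$, $[-1,1]$, and $\{1\}$ in that period, and vanish in all other periods. Then \eqref{eq:elem} amounts to a time-invariant system $Aq=0$ on the vector $q\in\R^N$ of terminal injections. The balancing node enforces $\sum_iq_i=0$. Using this identity and scaling, we may assume that each row of $A$ sums to zero and that $|A_{ki}|<1$.

Add a node $o$ joined to every terminal with susceptance $1$. For each row $k$, add a node $o_k$ joined to terminal $i$ with susceptance $1+A_{ki}$. These nodes have no injections. Eliminating them (Kron reduction) leaves equivalent lines between the terminals. Add direct lines so that every pair of terminals has the same total equivalent susceptance $\gamma$. The voltage angles $\varphi$ then satisfy
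\[
q_i=\gamma N(\varphi_i-\varphi_o),\qquad\varphi_{o_k}-\varphi_o=\frac1N\sum_iA_{ki}\varphi_i=\frac{(Aq)_k}{\gamma N^2}.
\]
Finally, join each $o_k$ to $o$ by a line with limit zero, and leave all other lines unconstrained. In a feasible operating point the new lines carry no flow and leave the other flows unchanged. So they impose exactly $Aq=0$.
\end{proof}

Zero limits are only a convenience. After enumerating vertices, the models on these networks are linear programs with the line limits on the right-hand side. Their values therefore change arbitrarily little under small positive limits.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $W$ be an $n\times m$ matrix with entries in $[-1,1]$ and columns $h_1,\dots,h_m$. Suppose $T\ge m+3$ and $\|Wy\|_\infty\ge\eta\|y\|_1$ for all $y$, where $\eta>0$. Consider the elementary system with
\[
\mathbf b_t=\mathbf a_{t+1}=h_t,\quad\bar p_{t+1}=\tfrac12\quad(1\le t\le m),\qquad
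\mathbf c_{m+2}=-(\tfrac12-\theta)\mathbf1,\quad\mathbf c_{m+3}=(1-2\theta)\mathbf1 .
\]
The schedule $p=g=0$ has margin $\theta$. With foresight, the choice $g_t=-p_{t+1}$ gives $e_t=\frac12\mathbf1-p_{t+1}h_t$ for $t\le m$, and $e_{m+1}=\frac12\mathbf1$. Hence $\text{Two-Stage}=m$.

Without foresight, the TSO can choose an endpoint $p_{t+1}$ for which $y_t=g_t+p_{t+1}$ satisfies $|y_t|\ge\Delta_{t+1}/2$. We have $e_{m+2}=\theta\mathbf1+Wy$ and $e_{m+3}=(1-\theta)\mathbf1+Wy$, so feasibility requires $\|Wy\|_\infty\le\theta$. Thus $\text{Multistage}\le2\theta/\eta$, and
\begin{equation}\label{eq:ratio}
\Gamma(n,T,\theta)\ge m\eta/(2\theta).
\end{equation}
Taking $m=1$ and $W=\mathbf1$ proves the first claim.

For the second, we use the classical embedding of $\ell_2$ into $\ell_1$ by random signs. Let $H$ be a random sign matrix with $N=100l$ rows and $l$ columns. The symmetrization and contraction inequalities \citep{lt} give
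\[
\E\sup_{|y|=1}\frac{\E\|Hy\|_1-\|Hy\|_1}N\le\frac2N\,\E|H^\top\epsilon|\le2\sqrt{l/N}=\frac15,
\]
where $\epsilon$ is an independent random sign vector. By Khintchine's inequality, $\E\|Hy\|_1\ge N|y|/\sqrt2$. So some sign matrix $H$ satisfies $\|Hy\|_1\ge N|y|/2$ for all $y$.

Let $m=kl$, and write $y=(y^1,\dots,y^k)$ with $y^j\in\R^l$. For $i\le N$ and $s\in\{\pm1\}^k$, define $(Wy)_{i,s}=\sum_js_j(Hy^j)_i$. Fill the remaining rows of $W$ with zeros. Then
\[
\|Wy\|_\infty=\max_i\sum_j|(Hy^j)_i|\ge\frac12\sum_j|y^j|\ge\frac{\|y\|_1}{2\sqrt l},
\]
and \eqref{eq:ratio} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:reduce} and Propositions~\ref{prop:greedy} and~\ref{prop:affine}.

For (ii), the bound $1/(2\theta)$ of Proposition~\ref{prop:lower} suffices when $n<200$. Otherwise take $k=1$ and $l=\min\{\lfloor n/200\rfloor,T-3\}$. Part (iii) follows from (i) and (ii).

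In (iv), the upper bound is contained in (i). If $n<10^8$, then $T\le\sqrt n$ is bounded as well, and the lower bound $1/(2\theta)$ suffices. Otherwise take $k=\lfloor\frac14\log_2n\rfloor\le T/4\le T-3$ and $l=\lfloor(T-3)/k\rfloor$. Then $100\,l\,2^k\le100\,n^{3/4}\le n$, and $k\sqrt l\ge\sqrt{k(T-3)/2}=\Omega(\sqrt{T\ln n})$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\end{document}
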